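# A Short Proof of the Regret Bounds for Cost-Aware Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware cascading bandits, a learner tries options in an order of its choice, pays for each trial, and stops at the first success. Tamakoshi and Ito (2026) proved that the regret of CC-UCB is at most $\sum_{i:\theta_i<c_i}72\log T/(c_i-\theta_i)+O(1)$. We give a self-contained proof of about one page, with 48 in place of 72. The idea is to round each optimistic index down to the nearest true reservation value. The list that the algorithm plays is exactly optimal for the rounded values, so one inequality controls both selection and ordering. The same proof gives the $\tilde O(L\sqrt T)$ bound and covers zero-cost options. Two further arguments treat options that succeed with certainty. The first shows that such options require no change to the algorithm, and the second reproves the known bound for BC-CC-UCBv2.

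## 1 Introduction

Cost-aware cascading bandits (CCB) model repeated searches in which every attempt has a price, such as probing wireless channels until a free one is found [Zhou et al., 2018]. Each of $L$ options has an unknown success probability $\theta_i$ and an unknown mean cost $c_i$. We call option $i$ *efficient* if $\theta_i\ge c_i$ and *inefficient* otherwise. The learner must find out which options are worth testing and in what order.

The main theorem of Tamakoshi and Ito [2026, Theorem 1] concerns the CC-UCB algorithm. It states that, if all mean costs exceed a known $\epsilon>0$ and all $\theta_i<1$, then

$$R_T\le\sum_{i:\theta_i<c_i}\frac{72\log T}{c_i-\theta_i}+O(1),$$

where the last term depends on the instance but not on $T$. Their proof connects the played list to the optimal list through intermediate lists and expands each step into adjacent swaps. It derives a sample threshold for each pair of options and sums these thresholds over efficiency levels. A martingale argument along stopping times then handles the efficient options. In all, it uses seven lemmas and the characterization of the optimal list by Zhou et al. [2018].

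In this work, we prove the theorem without intermediate lists, swaps, pairwise thresholds, or martingale concentration. We do not even identify the optimal list. Instead, we bound the regret by a single *charge* per test, which is at most four times the confidence radius of the tested option. The charge of an inefficient option is at least its gap, so the usual UCB summation applies. Rounding leaves the charge only finitely many possible values, so the charge of an efficient option is exactly zero once its radius is small.

Section 4 contains the complete proof. Section 5 and the appendices contain extensions, on which that proof does not depend. Table 1 summarizes the results.

**Table 1:** Regret bounds, omitting terms independent of $T$. Here $\Delta_i=c_i-\theta_i$, the gap $\Delta_i^*$ is defined in Section 5.2, and sums run over positive gaps.

| Algorithm | Condition on $\theta$ | Tamakoshi and Ito [2026] | This paper |
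|---|---|---|---|
| CC-UCB, CC-UCBv2 | all $\theta_i<1$ | $\sum 72\log T/\Delta_i$ | $\sum 48\log T/\Delta_i$ (Th. 1) |
| CC-UCB, CC-UCBv2 | none | $\tilde O(L\sqrt T)$ | $2L\sqrt{24T\log T}$ (Th. 2) |
| CC-UCB, CC-UCBv2 | none | no logarithmic bound | $\sum 48\log T/\Delta_i^*$ (Th. 3) |
| BC-CC-UCBv2 | none | $\sum 192\log T/\Delta_i^*$ | same bound (Th. 4) |

## 2 Related Literature

Kveton et al. [2015] adapted the UCB method of Auer et al. [2002] to cascading feedback. Zhou et al. [2018] added costs, introduced CC-UCB, and proved a bound with squared gaps in the denominators. They also observed that efficient options are tested linearly often and hence cause bounded regret. Our Lemma 3 is a direct proof of this observation, which also appears as Lemma 8 of Tamakoshi and Ito [2026]. The tail sum in our Lemma 3 and the summation (7) are standard, and the latter authors use both in their analysis of BC-CC-UCBv2. For a cascade with noisy observations, Kaluguri and Karamchandani [2026] obtain logarithmic bounds, one of them through an optimistic dynamic program and in terms of the smallest gap between lists.

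With known parameters, CCB is a case of the Pandora's box problem of Weitzman [1979]. The comparison with an expected maximum in our Lemma 2 is the argument by which Kleinberg et al. [2016], building on Weber [1992], prove Weitzman's theorem. Inexact reservation values have also been studied. Atsidakou et al. [2022] interpret them as exact values for perturbed costs. Belloni et al. [2026, Theorem 1] bound the regret under optimistic indices by the index errors of the opened boxes, and deduce $\tilde O(\sqrt T)$ regret. Lemma 2(b) is an inequality of this kind, and we prove it in full.

Applied directly to the optimistic indices, such an inequality charges an efficient option on each of its linearly many tests, which does not give logarithmic regret. Our addition is to round the indices first. This serves a purpose similar to the clipping of small surpluses by Simchowitz and Jamieson [2019].

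## 3 Problem Setting

At round $t$, option $i\in[L]$ has an outcome $X_{i,t}\in\{0,1\}$ with mean $\theta_i$ and a cost $Y_{i,t}\in[0,1]$ with mean $c_i$. The pairs $(X_{i,t},Y_{i,t})$ are independent across options and i.i.d. across rounds. We regard them as drawn for all options, whether tested or not.

Using the history $\mathcal F_t$ observed before round $t$, the learner chooses a list $I_t$ of distinct options. It tests them in order until one succeeds or the list ends, and it observes the pairs of the tested options. The reward is the indicator of a success minus the costs paid.

Under a list $I$, option $i\in I$ is tested with probability $p_i(I):=\prod_{j\text{ before }i}(1-\theta_j)$. Set $p_i(I):=0$ for $i\notin I$. The expected reward of $I$ is

$$\mu(I)=\sum_i p_i(I)(\theta_i-c_i)\in[-L,1].$$

Let $I^*$ maximize $\mu$, and define

$$\mathrm{reg}_t:=\mu(I^*)-\mu(I_t),\qquad R_T:=\mathbb E\sum_{t=1}^T\mathrm{reg}_t .$$

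Throughout, $O(1)$ denotes a quantity that may depend on the instance but not on $T$.

We use the inequality of Hoeffding [1963]: if $\bar Z$ is the average of $n$ independent $[0,1]$-valued variables and $x>0$, then each of $\mathbb P(\bar Z-\mathbb E\bar Z\ge x)$ and $\mathbb P(\bar Z-\mathbb E\bar Z\le -x)$ is at most $e^{-2nx^2}$.

## 4 Analysis of CC-UCB

### 4.1 The Algorithm

As in Tamakoshi and Ito [2026], each option is observed once before round 1. Let $N_{i,t}\in[t]$ be the number of observations of option $i$ before round $t$, and let $\hat\theta_{i,t}$ and $\hat c_{i,t}$ be the sample means. Given a parameter $\epsilon$, CC-UCB computes

$$u_{i,t}=\sqrt{\frac{1.5\log t}{N_{i,t}}},\qquad U_{i,t}=\hat\theta_{i,t}+u_{i,t},\qquad L_{i,t}=\max\{\hat c_{i,t}-u_{i,t},\epsilon\}.$$

For $t\ge2$ we have $U_{i,t}>0$, and $I_t$ lists the options with $L_{i,t}\le U_{i,t}$ in nondecreasing order of $L_{i,t}/U_{i,t}$. The tie-breaking rule and the list of round 1 are arbitrary.

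### 4.2 Assumption and Theoretical Guarantees

**Assumption 1.** *The parameter satisfies $0\le\epsilon\le\min_i c_i$.*

This includes the case $0<\epsilon<\min_i c_i$ considered by Tamakoshi and Ito [2026].

**Theorem 1.** *Under Assumption 1, if $\theta_i<1$ for every $i$, then CC-UCB satisfies*

$$R_T\le\sum_{i:\theta_i<c_i}\frac{48\log T}{c_i-\theta_i}+O(1).$$

**Theorem 2.** *Under Assumption 1, for every $T$, CC-UCB satisfies*

$$R_T\le 2L\sqrt{24T\log T}+(L+1)(4L+1).$$

### 4.3 Proof of Theorems 1 and 2

Call round $t$ *good* if $t\ge2$ and both $|\hat\theta_{i,t}-\theta_i|$ and $|\hat c_{i,t}-c_i|$ are at most $u_{i,t}$ for every $i$. On a good round,

$$\theta_i\le U_{i,t}\le\theta_i+2u_{i,t},\qquad c_i-2u_{i,t}\le L_{i,t}\le c_i. \tag{1}$$

In particular, every efficient option is listed.

**Lemma 1 (Good rounds).** *The total number $B$ of rounds that are not good satisfies $\mathbb E[B]\le4L+1$.*

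*Proof.* The decision to test an option is made before its pair is revealed, so its successive observations are i.i.d. For $t\ge2$, apply Hoeffding's inequality to each of the $2L$ means and each sample size $n\le t$. A union bound shows that round $t$ fails to be good with probability at most $2L\cdot t\cdot2t^{-3}$. Sum over $t\ge 2$ and add one for round 1. □

**Definition 1 (Rounded index and charge).** The reservation value of option $i$ is $w_i:=1-c_i/\theta_i$ if $\theta_i>c_i$, and $w_i:=0$ otherwise. For $t\ge2$, its optimistic index is $\bar w_{i,t}:=\max\{1-L_{i,t}/U_{i,t},0\}$. The *rounded index* $v_{i,t}$ is the largest element of $\{0,w_1,\dots,w_L\}$ that does not exceed $\bar w_{i,t}$. The *charge* is

$$d_{i,t}:=c_i-\theta_i+\theta_iv_{i,t}.$$

We have $0\le v_{i,t}\le1$, and the charges range over a fixed finite set. Hence there is a $\delta>0$, depending only on the instance, such that

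$$c_i-\theta_i\le d_{i,t}\le c_i,\qquad\text{and}\qquad d_{i,t}>0\ \Longrightarrow\ d_{i,t}\ge\delta. \tag{2}$$

**Lemma 2 (Per-round regret).** *On a good round $t$:*

*(a) $d_{i,t}\le4u_{i,t}$ for every $i\in I_t$;*

*(b) $\mathrm{reg}_t\le\sum_ip_i(I_t)\,d_{i,t}$.*

*Proof.* (a) If $L_{i,t}\le U_{i,t}$, then (1) gives

$$\theta_iv_{i,t}\le\theta_i\bar w_{i,t}\le U_{i,t}\bar w_{i,t}=U_{i,t}-L_{i,t}\le\theta_i-c_i+4u_{i,t}. \tag{3}$$

(b) By (1), $\bar w_{i,t}\ge w_i$. Hence $v_{i,t}\ge w_i$, and so $\theta_iv_{i,t}\ge\theta_i-c_i$ for every $i$.

Condition on $\mathcal F_t$. For any list $I$, consider the rounded index of its first successful option, taken to be zero if there is none. This variable has mean $\sum_ip_i(I)\theta_iv_{i,t}$ and is at most $\max_iv_{i,t}X_{i,t}$. For $I=I_t$ it equals this maximum, because the rounded indices are nonincreasing along $I_t$ and vanish outside $I_t$. Therefore

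$$\mu(I^*)\le\sum_ip_i(I^*)\theta_iv_{i,t}\le\sum_ip_i(I_t)\theta_iv_{i,t}=\mu(I_t)+\sum_ip_i(I_t)d_{i,t}. \tag{4}$$

□

**Lemma 3 (Efficient options).** *Suppose that $\theta_k<1$ for every $k$. If $i$ is efficient and $\eta>0$, then $\sum_t\mathbb P(u_{i,t}\ge\eta)<\infty$.*

*Proof.* Call round $s$ *all-fail* if $X_{k,s}=0$ for every $k$ with $\theta_k<1$. The number $S_t$ of all-fail rounds in $[t]$ is binomial with parameters $t$ and $q:=\prod_{k:\theta_k<1}(1-\theta_k)>0$. If $S_t-B\le qt/4$, then $S_t\le qt/2$ or $B\ge qt/4$. Hoeffding's inequality and the tail-sum bound for $\mathbb E[B]$ thus give

$$\sum_{t\ge1}\mathbb P\Big(S_t-B\le\frac{qt}4\Big)\le\sum_{t\ge1}e^{-q^2t/2}+\frac{4\,\mathbb E[B]}q<\infty. \tag{5}$$

Option $i$ is tested on every good all-fail round, so $N_{i,t}\ge1+S_{t-1}-B\ge S_t-B$. On the other hand, $u_{i,t}\ge\eta$ means $N_{i,t}\le1.5\log t/\eta^2$, and this is at most $qt/4$ for all large $t$. The claim follows from (5). □

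*Proof of Theorems 1 and 2.* Let $D_i$ be the sum of $d_{i,t}$ over the good rounds $t\le T$ on which $i$ is tested. The history $\mathcal F_t$ determines $d_{i,t}$ and whether $t$ is good. Given $\mathcal F_t$, option $i$ is tested with probability $p_i(I_t)$. Hence Lemmas 1 and 2(b) give

$$R_T\le\sum_i\mathbb E[D_i]+(L+1)(4L+1). \tag{6}$$

On the rounds counted in $D_i$, the values of $N_{i,t}$ are distinct positive integers. If they are all at most $K$, then Lemma 2(a) gives

$$D_i\le\sum_{1\le n\le K}\sqrt{\frac{24\log T}{n}}\le2\sqrt{24K\log T}. \tag{7}$$

Taking $K=T$ proves Theorem 2.

If $i$ is inefficient, then $0<c_i-\theta_i\le d_{i,t}\le4u_{i,t}$ on every counted round. We may therefore take $K=24\log T/(c_i-\theta_i)^2$, which gives $D_i\le48\log T/(c_i-\theta_i)$.

If $i$ is efficient, then by (2) and Lemma 2(a), each counted charge is at most one and is positive only if $4u_{i,t}\ge\delta$. Thus $\mathbb E[D_i]\le\sum_t\mathbb P(u_{i,t}\ge\delta/4)=O(1)$ by Lemma 3. Substituting both bounds into (6) proves Theorem 1. □

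## 5 Removing the Assumptions of CC-UCB

### 5.1 Removing the Cost Lower Bound

The choice $\epsilon=0$ satisfies Assumption 1 on every instance. The algorithm CC-UCBv2 of Tamakoshi and Ito [2026] makes this choice and breaks ties among options with $L_{i,t}=0$ in favor of larger $U_{i,t}$. Theorems 1 and 2 therefore already contain both of their guarantees for CC-UCBv2, including instances with zero-cost options.

### 5.2 Removing the Assumption $\theta_i<1$

Call $i$ a *sure-success* option if $\theta_i=1$. Following Tamakoshi and Ito [2026], let

$$c^*:=\min\big(\{1\}\cup\{c_i:\theta_i=1\}\big),\qquad\Delta_i^*:=c_i-c^*\theta_i.$$

To obtain a bound in terms of these gaps, they designed a further algorithm, BC-CC-UCBv2. The next theorem shows that the algorithm of Section 4.1 attains such a bound as it stands.

**Theorem 3.** *Under Assumption 1, CC-UCB satisfies*

$$R_T\le\sum_{i:\Delta_i^*>0}\frac{48\log T}{\Delta_i^*}+O(1).$$

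*In particular, CC-UCBv2 satisfies this bound on every instance.*

*Proof sketch.* On a good round, every tested option has rounded index at least $1-c^*$, so its charge is at least $\Delta_i^*$. It remains to extend Lemma 3 to options that a sure-success option may block. Appendix A gives the full proof.

Our method also recovers their Theorem 4 for BC-CC-UCBv2 itself.

**Theorem 4.** *On every instance, BC-CC-UCBv2 satisfies $R_T\le\sum_{i:\Delta_i^*>0}192\log T/\Delta_i^*+O(1)$.*

*Proof sketch.* We apply the argument for (4) after raising the rounded indices to at least $1-c^*$. Appendix B states the algorithm and gives the full proof.

## 6 Limitations

As in the earlier analyses, the additive terms in the logarithmic bounds depend on the probability that many options fail together, and they can be exponentially large in $L$. We do not claim that the constant 48 is optimal. We also do not address the gap between Theorem 2 and the minimax lower bound $\Omega(\sqrt{LT})$ of Tamakoshi and Ito [2026].

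## 7 Conclusion

Rounding the optimistic indices reduces the analysis of CC-UCB to one charge per test, with no separate treatment of ordering errors. This gives a short proof of the problem-dependent bound with a smaller constant. It also shows that CC-UCBv2 has both a logarithmic bound and a problem-independent bound on every instance.

## A Proof of Theorem 3

Inequalities (1)–(7) hold without the assumption $\theta_k<1$, so it suffices to bound each $\mathbb E[D_i]$.

**Options with $\Delta_i^*>0$.** Suppose that $i$ is tested on a good round $t$. We claim that $v_{i,t}\ge1-c^*$, which is trivial if $c^*=1$. Otherwise, a sure-success option $b$ of cost $c^*$ is listed and nothing after it is tested, so $v_{i,t}\ge v_{b,t}\ge w_b=1-c^*$. The claim gives $\Delta_i^*\le d_{i,t}\le4u_{i,t}$, and (7) yields $D_i\le48\log T/\Delta_i^*$.

**Options with $\Delta_i^*\le0$.** If $c_i=0$, then $D_i\le0$ by (2). Assume therefore that $0<c_i\le c^*\theta_i$, so that $c^*>0$ and $i$ is efficient. As in Section 4.3, it suffices to prove the conclusion of Lemma 3 for $i$.

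Call round $s\ge2$ *sharp* if both estimation errors of every option $k$ are at most $0.9\,u_{k,s}$. The calculation in Lemma 1 shows that this fails with probability at most $4Ls^{-1.43}$. Thus the number $B'$ of rounds that are not sharp has finite mean, and (5) holds with $B'$ in place of $B$.

Fix $t$ and put $n:=N_{i,t}$. Consider a sharp all-fail round $s<t$ on which $i$ is not tested. Since $i$ is listed, the round ends at a sure-success option $j$ placed before $i$. Then

$$c^*-4u_{j,s}\le\frac{L_{j,s}}{U_{j,s}}\le\frac{L_{i,s}}{U_{i,s}}\le\frac{c^*\theta_i}{\theta_i+0.1\,u_{i,s}}\le\frac{c^*}{1+0.1/\sqrt n}\le c^*-\frac{c^*}{11\sqrt n}.$$

The first inequality follows from (3) for $j$, since $\theta_j=1$ and $c_j\ge c^*$. The third uses sharpness. The fourth uses $\theta_i\le1$ and $u_{i,s}\ge1/\sqrt n$, which holds because $1.5\log2>1$.

It follows that $N_{j,s}\le Cn\log t$, where $C:=24\cdot11^2/(c^*)^2$. Each such round increases the count of its option $j$, so there are at most $LCn\log t$ such rounds. Option $i$ is tested on $n-1$ rounds before $t$, and hence

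$$S_t-B'\le N_{i,t}\,(1+LC\log t).$$

If $u_{i,t}\ge\eta$, the right-hand side is at most $1.5\,\eta^{-2}(1+LC\log t)\log t$, which is below $qt/4$ for all large $t$. By (5), $\sum_t\mathbb P(u_{i,t}\ge\eta)<\infty$. □

## B Proof of Theorem 4

**The algorithm.** Set $\epsilon=0$. Add a dummy option $0$ with $\theta_0=c_0=\hat c_{0,t}=L_{0,t}=1$ and $u_{0,t}=0$. It represents stopping, and appending it to a list leaves $\mu$ unchanged. Let $\mathcal Z_t$ be the set of options, including $0$, with no observed failure before round $t$. BC-CC-UCBv2 computes

$$b_t\in\arg\min_{j\in\mathcal Z_t}L_{j,t},\qquad V_t:=\min_{j\in\mathcal Z_t}(\hat c_{j,t}+u_{j,t})\le1,\qquad P_t:=\{i\notin\mathcal Z_t:L_{i,t}\le U_{i,t}V_t\}.$$

It plays $P_t$ in nondecreasing order of $L_{i,t}/U_{i,t}$, followed by $b_t$.

**Setup.** Let $b^*$ be a sure-success option of cost $c^*$, possibly the dummy. It belongs to every $\mathcal Z_t$. Let $H:=\{i:\theta_i<1,\ 0<c_i\le c^*\theta_i\}$. Fix $\eta>0$ such that $4\eta$ is smaller than $\delta$ and than every positive number of the form $\Delta_i^*$ or $|c_i-c^*|$. Call a good round $t$ *regular* if

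- (i) $c_j\ge c^*$ for all $j\in\mathcal Z_t$;
- (ii) $V_t\le c^*+2\eta$;
- (iii) $u_{i,t}<\eta$ for all $i\in H$.

On a good round satisfying (i), we have $V_t\ge c^*$. An option $i\notin P_t$ then either lies in $\mathcal Z_t$ and has $c_i\ge c^*$, or satisfies $c_i\ge L_{i,t}>U_{i,t}V_t\ge c^*\theta_i$. On such a round, therefore,

$$H\subseteq P_t,\qquad\text{and}\qquad\Delta_i^*\ge0\ \text{ for all }i\notin P_t. \tag{8}$$

**Rounds that are not regular.** Consider the good all-fail rounds $s<t$. On each of them the whole list is tested, because every option of $P_s$ has success probability below one. At most $L$ of these rounds have $\theta_{b_s}<1$, since $b_s$ then fails and is never chosen again. At most $1.5L\log t/\eta^2$ have $u_{b_s,s}\ge\eta$, since each increases the count of $b_s$.

Let $M$ be the number of the remaining rounds. On each of these, every $j\in\mathcal Z_s$ satisfies

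$$c_j\ge L_{j,s}\ge L_{b_s,s}\ge c_{b_s}-2\eta\ge c^*-2\eta.$$

By the choice of $\eta$, condition (i) holds at $s$, and hence at $t$ because $\mathcal Z_t\subseteq\mathcal Z_s$. Taking $j=b^*$ also shows that $c_{b_s}=c^*$. If $c^*<1$, some sure-success option of cost $c^*$ thus has at least $M/L$ observations before round $t$. If $c^*=1$, condition (ii) holds automatically. By (8), each option of $H$ has at least $M$ observations.

For all large $t$, the event $S_t-B>qt/4$ implies $M\ge qt/8$, and these counts then make round $t$ regular whenever it is good. By (5) and Lemma 1, the rounds that are not regular contribute $O(1)$ to the regret.

**The prefix on a regular round.** Let $J$ be the ordered prefix $P_t$ followed by $b^*$. Give each $i\in P_t$ the index $\max\{v_{i,t},1-c^*\}$, and give every other option the index $1-c^*$. The corresponding charges are $\max\{d_{i,t},\Delta_i^*\}$ on $P_t$ and $\Delta_i^*$ elsewhere. They are nonnegative by (8) and the proof of Lemma 2(b), and the charge of $b^*$ is zero. The first success of $J$ has the largest index among all successful options. The argument for (4) therefore gives

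$$\mu(I^*)-\mu(J)\le\sum_{i\in P_t}p_i(I_t)\max\{d_{i,t},\Delta_i^*\}.$$

Let $i\in P_t$. Since $V_t\le1$, inequality (3) applies to $i$.

- If $\Delta_i^*\le0$, then $c_i=0$ or $i\in H$, so its charge is zero by (2), (3), and (iii).
- If $\Delta_i^*>0$, then $\bar w_{i,t}\ge1-V_t\ge1-c^*-2\eta$, and (3) gives $4u_{i,t}\ge\Delta_i^*-2\eta\ge\Delta_i^*/2$. Its charge thus lies between $\Delta_i^*$ and $8u_{i,t}$.

**The last option on a regular round.** Writing $b:=b_t$, we have

$$\mu(J)-\mu(I_t)=p_b(I_t)\,(1-c^*-\theta_b+c_b).$$

We charge the last factor to the test of $b$. If $\theta_b<1$, this factor is at most 2. Such an option is tested at most $1/(1-\theta_b)$ times in expectation while it lies in $\mathcal Z_t$, so these charges total $O(1)$. If $\theta_b=1$, the factor is $\Delta_b^*=c_b-c^*$. It is at most $2u_{b,t}$, because $c_b-2u_{b,t}\le L_{b,t}\le L_{b^*,t}\le c^*$. In particular, it vanishes when $b$ is the dummy.

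**Completing the proof.** Apart from $O(1)$, only options $i\in[L]$ with $\Delta_i^*>0$ are charged, and each charge lies between $\Delta_i^*$ and $8u_{i,t}$. The total charge of such an option is at most twice the bound in (7) with $K=96\log T/(\Delta_i^*)^2$, which is $192\log T/\Delta_i^*$. □
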